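# Stability under every admissible switching signal: common gains and the limits of Lyapunov characterizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study switched nonlinear systems whose switches follow a finite directed graph and whose dwell times lie in prescribed compact intervals. Suppose that such a system is input/output-to-state stable (IOSS) under each admissible switching signal. Must one estimate hold for all the signals? We determine exactly the graphs, dwell times and dimensions for which it must. In every other case we construct smooth counterexamples and show that the smooth systems that are IOSS under all admissible signals form a complete coanalytic set. In those cases no Borel condition on a system and its Lyapunov functions, or on any other certificate from a Polish space, characterizes the property. For the same graphs and dwell times, the corresponding decision problem for polynomial systems with integer coefficients is $\Pi^1_1$-hard in a fixed dimension and degree, even without outputs.

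## 1. Introduction

A switched system consists of finitely many subsystems and a signal that decides which of them is running. The signal is often restricted: only some transitions are allowed, and each visit to a subsystem has a minimum and a maximum duration. Kundu [1] asks when such a system is IOSS under all admissible signals, and gives sufficient conditions in terms of multiple Lyapunov-like functions and contractive walks on a graph.

In that formulation the comparison functions in the IOSS estimate may depend on the signal. In this paper we ask whether this freedom matters, and whether some refinement of the conditions of [1] could be necessary as well as sufficient.

Earlier work bears on these questions from three directions.

- *Lyapunov conditions.* Sufficient conditions for IOSS under constrained switching appear in [1, 2, 3]. Converse theorems are known for IOSS [4], for input-to-state stability (ISS) under arbitrary switching [5], for switching on digraphs [6], and for asymptotic stability under dwell time constraints [7, 8]. These converse theorems assume estimates that are uniform in the signal or disturbance.
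- *Automatic uniformity.* For asymptotic stability of locally Lipschitz differential inclusions, uniformity comes for free [9, 10]; see [11, Section 5] for switched linear systems. For a single time-varying system, notions of ISS that are not uniform in time are studied in [12, 13].
- *Undecidability.* Stability of polynomial vector fields [14, 15] and uniform stability of switched linear systems [16] are undecidable. For homogeneous polynomial fields, global asymptotic stability is exactly as hard as the halting problem [15].

We prove a dichotomy. Call the restrictions *rigid* if only finitely many admissible signals stay within a single strongly connected component of the graph. If they are rigid, stability under each signal implies uniform stability. If they are not, the implication fails for scalar systems with an output and for planar systems with an input, and it survives only in the remaining dimensions. Whenever it fails, the property has no Lyapunov characterization, in a broad sense made precise in Section 3. For non-rigid restrictions, the decision problem for polynomial systems also lies outside the arithmetical hierarchy. To our knowledge, neither the classification nor these two impossibility results have appeared before.

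Our constructions make distant parts of the state space resonate with different activation frequencies of one subsystem, and they arrange these frequencies along a tree. Reduction from well-founded trees is a standard tool [17], used for instance in [20] to rule out a classification in ergodic theory. Diophantine equations were used for stability problems in [15].

Section 2 states the problem and Section 3 collects preliminaries. The results are in Section 4, an example is in Section 5, and Section 6 concludes. All proofs are in Section 7.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_I$ for the essential supremum norm on an interval $I$, and $\kappa^n$ for the $n$-fold composition of a function $\kappa$.

## 2. Problem statement

Let $\mathcal P=\{1,\dots,N\}$. A *family* consists of locally Lipschitz maps $f_p$ and continuous maps $h_p$, $p\in\mathcal P$, with $f_p(0,0)=0$ and $h_p(0)=0$. Together with a piecewise constant, right-continuous signal $\sigma:[0,\infty)\to\mathcal P$, it generates the switched system
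$$\dot x=f_{\sigma(t)}(x,v),\qquad y=h_{\sigma(t)}(x),\qquad x(0)=x_0. \tag{1}$$
Here $x\in\mathbb R^d$, $v\in\mathbb R^m$ and $y\in\mathbb R^k$, with $d\ge1$ and $m,k\ge0$. Inputs are measurable and locally essentially bounded. Along a solution we put $R_0=0$ and
$$R_t=\max\{\|v\|_{[0,t]},\|y\|_{[0,t]}\},\qquad t>0.$$

A *restriction* $\mathcal R$ consists of a directed graph $\mathcal G=(\mathcal P,E(\mathcal P))$ without loops and numbers $0<\delta_p\le\Delta_p<\infty$. We assume that every vertex has an outgoing edge, since other vertices can be discarded. A signal with switching instants $0=\tau_0<\tau_1<\cdots$ is *admissible* if, for all $i$,
$$(\sigma(\tau_i),\sigma(\tau_{i+1}))\in E(\mathcal P),\qquad \tau_{i+1}-\tau_i\in[\delta_{\sigma(\tau_i)},\Delta_{\sigma(\tau_i)}].$$
The set of admissible signals is $\mathcal S_{\mathcal R}$.

**Definition 1.** System (1) is *uniformly IOSS* over a set $\mathcal S'$ of signals if there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ such that
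$$\|x(t)\|\le\max\{\beta(\|x_0\|,t),\ \chi(R_t)\} \tag{2}$$
for all $\sigma\in\mathcal S'$, all $x_0$ and $v$, and all $t$ at which the solution exists. It is *IOSS under $\sigma$* if this holds for $\mathcal S'=\{\sigma\}$. It is *IOSS under all admissible signals* if it is IOSS under each $\sigma\in\mathcal S_{\mathcal R}$. It has a *common gain* if, in addition, $\chi$ can be chosen independently of $\sigma\in\mathcal S_{\mathcal R}$.

For $k=0$, IOSS is ISS. For $m=k=0$ it is global asymptotic stability. For forward complete systems, which include all those that we construct, (2) is equivalent to the additive estimate in [1]. As in [1], the estimate starts at time $0$, and no uniformity in the initial time is imposed.

**Problem 1.** For which restrictions and dimensions does IOSS under all admissible signals imply uniform IOSS over $\mathcal S_{\mathcal R}$? For which does it admit a necessary and sufficient condition of Lyapunov type?

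## 3. Preliminaries

### 3.1. Families and criteria

Let $\mathcal F(d,m,k)$ be the Polish space of $C^\infty$ families, with the topology of locally uniform convergence of all derivatives. Let $\mathcal U(d,m,k)$ be the subset of families that are IOSS under all admissible signals.

**Definition 2.** A *criterion* consists of a Polish space $\mathcal Z$ of certificates and a Borel set $\mathcal B\subseteq\mathcal F(d,m,k)\times\mathcal Z$. A family $F$ *passes* if $(F,z)\in\mathcal B$ for some $z\in\mathcal Z$. The criterion is *exact* if the families that pass are precisely those in $\mathcal U(d,m,k)$.

A certificate may contain countably many constants, comparison functions, and continuous or differentiable functions of the state, the time and any clocks. The condition may contain countably many inequalities, strict or not, between continuous expressions in the family, the certificate and their derivatives, each imposed on a $\sigma$-compact set. Thus the conditions of [1] form a criterion, and so do their variants with nonlinear rates or clock-dependent Lyapunov functions.

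The families that pass a criterion form an *analytic* set, that is, a projection of a Borel set. Complements of analytic sets are called *coanalytic*.

### 3.2. The graph and the switching signals

By a *component* we mean a strongly connected component of $\mathcal G$. It is *nontrivial* if it has more than one vertex. A *cycle* is a closed walk with no other repetition of vertices.

**Definition 3.** The restriction $\mathcal R$ is *rigid* if the edges within each nontrivial component form a single cycle, and $\delta_p=\Delta_p$ at every vertex of such a component.

For each $p$, fix an admissible signal $\sigma_p$ that starts at $p$, always dwells for the maximum time, and stays in the component of $p$ if that component is nontrivial.

We identify a signal with its sequence of subsystems and dwell times. With the product topology, $\mathcal S_{\mathcal R}$ is then a compact metrizable space.

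### 3.3. Trees

A *tree* is a set of finite sequences of positive integers that is closed under taking initial segments. It is *well-founded* if it has no infinite branch. We use three classical facts.

- **(F1)** In the compact space of trees, the well-founded trees form a *complete coanalytic* set: it is coanalytic, and every coanalytic subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map. Such a set is not analytic [17, Sections 27 and 32].
- **(F2)** A set $A\subseteq\mathbb N$ is $\Pi^1_1$ if and only if there is a uniformly computable sequence of trees $\mathcal T_e$ such that $e\in A$ exactly when $\mathcal T_e$ is well-founded. Every arithmetical set is $\Pi^1_1$, and a $\Pi^1_1$-complete set is not arithmetical [18, Chapter 16].
- **(F3)** Every recursively enumerable subset of $\mathbb Z^n$ is a projection of the set of integer zeros of a polynomial with integer coefficients [19].

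## 4. Main results

Our first theorem solves Problem 1.

**Theorem 1.** *Fix a restriction $\mathcal R$ and dimensions $d,m,k$.*

**(I)** *Suppose that $\mathcal R$ is rigid, or that $k=0$ and $d=1$, or that $k=m=0$. Then every family that is IOSS under all admissible signals is uniformly IOSS over $\mathcal S_{\mathcal R}$. Moreover, $\mathcal U(d,m,k)$ is Borel, so an exact criterion exists.*

**(II)** *In every other case:*

- *(a) some forward complete family in $\mathcal U(d,m,k)$ has no common gain;*
- *(b) $\mathcal U(d,m,k)$ is complete coanalytic;*
- *(c) no criterion is exact.*

Case (II) already occurs for two subsystems that alternate, with an arbitrarily short interval of dwell times on one of them. It also occurs with fixed dwell times as soon as two different cycles share a vertex.

Part (c) says that every sufficient criterion misses some stable family, including criteria designed to allow signal-dependent gains. It does not exclude characterizations that retain a quantifier over signals, such as one time-varying Lyapunov function for each $\sigma$. It says that this quantifier cannot be replaced by a single certificate.

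The difficulty persists for systems described by finitely many integers.

**Theorem 2.** *Suppose that $\mathcal R$ is not rigid, and let $A\subseteq\mathbb N$ be any $\Pi^1_1$ set. There are dimensions $d,m$ and polynomial maps $F_p(e,x,v)$, $p\in\mathcal P$, with integer coefficients and $F_p(e,0,0)=0$, such that for every $e\in\mathbb N$,*
$$\dot x=F_{\sigma(t)}(e,x,v)\ \text{ is ISS under all admissible signals}\iff e\in A .$$
*In particular, in some fixed dimension and degree, deciding this property is $\Pi^1_1$-hard.*

Thus the property remains undecidable with an oracle for the halting problem, or for any finite iterate of it.

**Remark 1.** The stable families that we construct for Theorems 1(II) and 2 are IOSS under *every* switching signal. Hence (a), (c) and Theorem 2 remain true for any class of signals that contains $\mathcal S_{\mathcal R}$ for a non-rigid $\mathcal R$. This covers arbitrary switching and the usual dwell time and average dwell time classes. In particular, two smooth planar subsystems can generate a system that is ISS under each switching signal although they have no common ISS-Lyapunov function.

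Part (I) of Theorem 1 follows from two propositions. The first shows that the gain is the only obstruction to uniformity.

**Proposition 1.** *For any restriction, a family with a common gain is uniformly IOSS over $\mathcal S_{\mathcal R}$.*

The second gives finite sets of test signals.

**Proposition 2.** *Suppose that (1) is IOSS under $\sigma_1,\dots,\sigma_N$. It is uniformly IOSS over $\mathcal S_{\mathcal R}$ in each of the following cases:*

- *(i) $\mathcal R$ is rigid;*
- *(ii) $d=1$, $k=0$, and (1) is also ISS under each periodic signal that repeats a cycle, from any of its vertices, with one fixed dwell time in $\{\delta_p,\Delta_p\}$ at each vertex $p$.*

## 5. Numerical example

We take the restriction from the example in [1]:
$$\mathcal P=\{1,2,3\},\quad E(\mathcal P)=\{(1,2),(1,3),(2,1),(3,1)\},\quad \delta_p=3.5,\quad\Delta_p=4.$$
Let $\psi(s)=s/(1+s^2)$, $\varepsilon_1=1$ and $\varepsilon_2=\varepsilon_3=-1$. Consider
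$$\dot x_1=0,\qquad \dot x_2=\psi(x_1)\bigl(\varepsilon_{\sigma}-\psi(x_1)\bigr),\qquad y=(\psi(x_1),x_2).$$

*The system is IOSS under each signal.* Let $\mu=\limsup_{t\to\infty}t^{-1}\int_0^t\varepsilon_\sigma$. The equation $\psi(s)=\mu$ has at most two solutions. Let $\rho\ge1$ exceed their moduli. If $|x_1|\le\rho$, then $|x_1|\le(1+\rho^2)\|y\|$.

On the set $\rho\le|x_1|\le M$, both $|\psi(x_1)|$ and $|\psi(x_1)-\mu|$ are at least some $c>0$. Choose $T\ge4M/c^2$ such that the mean of $\varepsilon_\sigma$ on $[0,T]$ is within $c/2$ of $\mu$. Then $|x_2(T)-x_2(0)|\ge2M$, so $R_T\ge M\ge|x_1|$. Hence, for a nondecreasing function $T(\cdot)\ge0$,
$$\|x(t)\|\le\|x_0\|e^{T(\|x_0\|)-t}+(2+\rho^2)R_t .$$

*There is no common gain.* Let $x_0=(r,0)$ with $r\ge15$. Alternate subsystems 1 and 2 with the admissible dwell times $3.75(1+\psi(r))$ and $3.75(1-\psi(r))$. Then $x_2$ oscillates between $0$ and $3.75\,\psi(r)(1-\psi(r)^2)$. Therefore $\|y(t)\|<4/r$ and $\|x(t)\|\ge r$ for all $t$. For $r=100$, the dwell times are about $3.7875$ and $3.7125$, and a state of norm at least $100$ produces an output below $0.04$ forever.

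A common gain would satisfy $\chi(4/r)\ge r$ for all $r\ge15$, which is impossible.

## 6. Concluding remarks

We have determined when IOSS under all admissible signals is automatically uniform, and shown that the same condition decides whether an exact criterion exists for smooth families. Outside that case, a converse Lyapunov theorem needs a further hypothesis. By Proposition 1, a common gain is enough to recover uniformity. Our proof of Theorem 2 gives no small dimension or degree, and the least possible values remain open.

## 7. Proofs of our results

### 7.1. Auxiliary results

For a set $\mathcal S'$ of signals, $M,R>0$ and $T\ge0$, define
$$\Gamma_{\mathcal S'}(M,R,T)=\sup\{\|x(t)\|:\ \sigma\in\mathcal S',\ \|x_0\|<M,\ t>T,\ R_t<R\},$$
$$g_{\mathcal S'}(R)=\Gamma_{\mathcal S'}(R,R,0)+\sup_M\inf_T\Gamma_{\mathcal S'}(M,R,T).$$
We write $\Gamma_\sigma$ and $g_\sigma$ when $\mathcal S'=\{\sigma\}$, and omit the subscript when it is clear. The first lemma is in the spirit of [9].

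**Lemma 1.** *System (1) is uniformly IOSS over $\mathcal S'$ if and only if $g$ is finite and $g(R)\to0$ as $R\to0$.*

*Proof.* Estimate (2) gives $g(R)\le\beta(R,0)+2\chi(R)$.

Conversely, choose $\chi\in\mathcal K_\infty$ with $\chi(R)>\max\{R,g(2R)\}$ for $R>0$. Let $\beta_0(M,T)$ be the supremum of $\|x(t)\|$ subject to $\sigma\in\mathcal S'$, $\|x_0\|\le M$, $t\ge T$ and $\|x(t)\|>\chi(R_t)$, with $\sup\emptyset=0$. For $M>0$, every solution with $\|x_0\|\le M$ satisfies $\|x(t)\|\le\chi(\max\{M,R_t\})$. So the constraints force $R_t<M$, and $\beta_0(M,T)\le\chi(M)$.

Given $j$, take $T$ so large that
$$\Gamma(2M,2^{-i}M,T)<\chi(2^{-i-1}M),\qquad 0\le i\le j.$$
For $t>T$, the constraint $\|x(t)\|>\chi(R_t)$ excludes $R_t\in[2^{-i-1}M,2^{-i}M)$ for every $i<j$. Thus $R_t<2^{-j}M$, and $\|x(t)\|<\chi(2^{-j-1}M)$. Hence $\beta_0(M,T)\to0$ as $T\to\infty$.

Since $\beta_0$ is monotone in each argument, it is bounded above by the $\mathcal{KL}$ function
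$$\beta(M,T)=Me^{-T}+\int_1^2\!\!\int_0^1\beta_0\bigl(aM,\max\{T-b,0\}\bigr)\,db\,da .$$
This gives (2). ∎

**Lemma 2.** *For any family, $\Gamma_\sigma(M,R,T)$ is lower semicontinuous in $\sigma\in\mathcal S_{\mathcal R}$. The set $\mathcal U(d,m,k)$ is coanalytic, and the families in $\mathcal F(d,m,k)$ that are uniformly IOSS over $\mathcal S_{\mathcal R}$ form a Borel set.*

*Proof.* Let $x_0,v,t$ witness $\Gamma_\sigma(M,R,T)>c$. After decreasing $t$ slightly, we may assume that it is not a switching instant. Keep $x_0$ and $v$, and perturb $\sigma$ and, in the smooth case, the family.

The two signals differ on a subset of $[0,t]$ of small measure. By Gronwall's inequality, the new solution exists on $[0,t]$ and is uniformly close to the old one. Each value of the new signal on $[0,t]$ is taken by $\sigma$ at a nearby time in $[0,t]$, so $R_t<R$ persists. Thus $\Gamma_\sigma$ is jointly lower semicontinuous in the signal and the smooth family, and $\Gamma_{\mathcal S_{\mathcal R}}=\sup_\sigma\Gamma_\sigma$ is lower semicontinuous in the family.

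By monotonicity, the conditions of Lemma 1 need only rational $M,R,T$. So uniform IOSS is a Borel condition on the family, and IOSS under $\sigma$ is a Borel condition on the pair. Quantifying over all $\sigma$ gives a coanalytic set. ∎

A reduction to components, as in part (ii) below, is also used in [6].

**Lemma 3.** *Suppose that (1) is IOSS under $\sigma_1,\dots,\sigma_N$.*

*(i) There is $\kappa\in\mathcal K_\infty$, with $\kappa(r)\ge r$, such that for all admissible signals*
$$\|x(t)\|\le\kappa(\max\{\|x(\tau_i)\|,R_t\}),\qquad t\in[\tau_i,\tau_{i+1}]. \tag{3}$$

*(ii) If, for each nontrivial component, (1) is uniformly IOSS over the admissible signals that stay in it, then (1) is uniformly IOSS over $\mathcal S_{\mathcal R}$.*

*Proof.* Finitely many estimates (2) can be merged into one, with functions $\beta$ and $\chi$. Put $\kappa(r)=r+\beta(r,0)+\chi(r)$. A visit to $p$ is an initial segment of $\sigma_p$, which gives (i).

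For (ii), an admissible signal never returns to a component that it has left. So $[0,t]$ splits into at most $N$ pieces, on each of which the merged estimate applies. One piece has length at least $t/N$. Composing the estimates gives
$$\|x(t)\|\le\kappa^N\bigl(\max\{\beta(\kappa^N(\|x_0\|),t/N),\ R_t\}\bigr). \qquad ∎$$

For a distinguished vertex $p_*$, put $a_{p_*}=1$ and $a_p=0$ for $p\ne p_*$. Define the occupation time and the upper frequency of $p_*$ by
$$O_\sigma(t)=\int_0^ta_{\sigma(s)}\,ds,\qquad \bar\theta(\sigma)=\limsup_{t\to\infty}O_\sigma(t)/t .$$

**Lemma 4.** *If $\mathcal R$ is not rigid, there are a vertex $p_*$, a nondegenerate interval $J\subseteq[0,1]$ with rational endpoints, and an integer $L\ge1$ with the following property. For every $\theta\in J$ there is $\sigma^\theta\in\mathcal S_{\mathcal R}$ such that*
$$|O_{\sigma^\theta}(t)-\theta t|\le L\qquad\text{for all }t\ge0 .$$

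*Proof.* We first find two closed walks at one vertex, with admissible dwell times, that spend different fractions of their duration at some $p_*$.

If a vertex $p_*$ on a cycle has $\delta_{p_*}<\Delta_{p_*}$, traverse that cycle with each of these two dwell times, keeping the others fixed. Otherwise some nontrivial component is not a single cycle. A shortest cycle in that component misses one of its vertices $p_*$, since otherwise an additional edge would close a shorter cycle. Use this cycle and a closed walk from one of its vertices through $p_*$.

Choose $J$ between the two fractions, and build $\sigma^\theta$ by concatenating the two walks. Take the one with the smaller fraction next if the current value of $O_\sigma(t)-\theta t$ is nonnegative, and the other one otherwise. If both walks last at most $D$, this difference lies in $[-D,D]$ at the junctions. It lies in $[-2D,2D]$ at all times. ∎

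For a non-rigid restriction, fix $p_*,J,L$ as in Lemma 4. Attach a closed interval $I_s$ to each finite sequence $s$ of positive integers. Put $I_\emptyset=J$, and if $I_s=[a,b]$, put
$$I_{s^\frown j}=\Bigl[a+\frac{b-a}{2j+1},\ a+\frac{b-a}{2j}\Bigr],\qquad j\ge1. \tag{4}$$
These are pairwise disjoint proper subintervals of $I_s$. So distinct sequences have distinct intervals, and two intervals meet only if one sequence extends the other. By compactness, a tree $\mathcal T$ satisfies
$$\mathcal T\text{ is well-founded}\iff\text{each }\theta\in\mathbb R\text{ lies in }I_s\text{ for only finitely many }s\in\mathcal T. \tag{5}$$
We also note that, for any signal $\sigma$ and any closed interval $I$,
$$\bar\theta(\sigma)\notin I\ \Longrightarrow\ \limsup_{t\to\infty}\operatorname{dist}(O_\sigma(t),tI)=\infty. \tag{6}$$

### 7.2. Proof of Theorem 1

For (I), the first two cases follow from Proposition 2. When $k=m=0$ we have $R_t=0$, so any $\chi$ is a common gain and Proposition 1 applies. Lemma 2 then shows that $\mathcal U(d,m,k)$ is Borel.

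For (II), $\mathcal R$ is not rigid, and either $k\ge1$, or $d\ge2$ and $m\ge1$. Appending decoupled states $\dot w=-w$, unused inputs and zero outputs does not affect the properties in question. So it suffices to treat $(d,m,k)=(1,0,1)$ and $(2,1,0)$.

Enumerate the finite sequences as $s_1,s_2,\dots$, and write $I_n=I_{s_n}$. Put
$$K=2L+1,\qquad c_n=10^nK,\qquad B_n=[3c_n/4,\,5c_n/4].$$
In each of the two cases we construct forward complete families $F_{\mathcal T}$, depending continuously on the tree $\mathcal T$, with two properties.

- **(A)** If $s_n\in\mathcal T$ and $\theta\in I_n$, then under $\sigma^\theta$ some solution has $R_t\le1$ and $\|x(t)\|\ge3c_n/4$ for all $t$.
- **(B)** If $\mathcal T$ is well-founded, then $F_{\mathcal T}$ is IOSS under every switching signal.

These properties imply (II). Indeed, if $\mathcal T$ is not well-founded, then by (5) and (A) any gain for a suitable $\sigma^\theta$ satisfies $\chi(1)\ge3c_n/4$ for infinitely many $n$, which is impossible. Thus $F_{\mathcal T}\in\mathcal U(d,m,k)$ exactly when $\mathcal T$ is well-founded. With (F1) and Lemma 2 this proves (b), and (c) follows. For (a), take the tree of all sequences of length at most one. It is well-founded and infinite, so (A) excludes a common gain.

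**Common ingredients.** Fix a smooth function $b:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put
$$b_n(r)=b\bigl(8(r-c_n)/c_n\bigr),\qquad \tilde b_n(r)=b\bigl(4(r-c_n)/c_n\bigr).$$
Then $b_n$ vanishes outside the interior of $B_n$ and equals $1$ on $[c_n-K,c_n+K]$. The functions $\tilde b_n$ have disjoint supports, and $\tilde b_n=1$ on $B_n$.

Let $\vartheta_n:\mathbb R\to I_n$ be smooth, equal to $\min I_n$ on $(-\infty,-1]$ and to $\max I_n$ on $[1,\infty)$. For $\theta\in I_n$, the solution of
$$\dot z=a_{\sigma^\theta(t)}-\vartheta_n(z),\qquad z(0)=0, \tag{7}$$
satisfies $|z(t)|\le K$. To see this, put $u=z-(O_{\sigma^\theta}(t)-\theta t)$, so that $\dot u=\theta-\vartheta_n(z)$. If $u\ge L+1$, then $z\ge1$ and $\dot u\le0$. If $u\le-L-1$, then $\dot u\ge0$. Hence $|u|\le L+1$.

In proving (B), we fix a well-founded tree and a signal $\sigma$. By (5), there is $\rho\ge2$ that exceeds every point of every $B_n$ with $s_n\in\mathcal T$ and $\bar\theta(\sigma)\in I_n$. We shall obtain
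$$\|x(t)\|\le2\|x_0\|e^{T(\|x_0\|)-t}+CR_t \tag{8}$$
for a constant $C$ and a nondecreasing function $T\ge0$, both depending on $\sigma$. This implies IOSS under $\sigma$.

**The scalar family.** Let
$$f_p(x)=\sum_n\tilde b_n(x)\bigl(a_p-\vartheta_n(x-c_n)\bigr),\qquad h_p(x)=x-(x-1)\sum_{s_n\in\mathcal T}b_n(x).$$
The vector fields are bounded, so the family is forward complete. On each compact set it depends on the membership in $\mathcal T$ of only finitely many sequences, which gives continuity in $\mathcal T$. Property (A) holds with $x=c_n+z$ and $z$ as in (7), because then $y\equiv1$.

For (B), let $t>0$. If $x(t)$ lies in no $B_n$ with $s_n\in\mathcal T$, then $x(t)=y(t)$. Otherwise $x(t)\in B_n$ for such an $n$, and there are three cases.

1. If $\bar\theta(\sigma)\in I_n$, then $x(t)\le\rho\le\rho\,y(t)$, since $h_p\ge1$ on $B_n$.
2. If $x$ was outside $B_n$ at an earlier time, it has crossed an endpoint of $B_n$, where $y=x$. So $x(t)\le2R_t$.
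3. Otherwise $\bar\theta(\sigma)\notin I_n$ and $x$ stays in $B_n$ on $[0,t]$. Integrating the equation gives $\operatorname{dist}(O_\sigma(t'),t'I_n)\le c_n/2$ for all $t'\le t$. By (6), $t$ is bounded by a number $t_n$ that depends only on $n$ and $\sigma$. Also, $x(t)\le2x_0$.

Only finitely many $B_n$ meet any bounded set, so (8) follows.

**The planar family.** Write $x=(r,z)$ and put
$$q_n(x,v)=b(4v-4)\,b(z/K)\,b_n(r),\qquad q=\sum_{s_n\in\mathcal T}q_n\in[0,1].$$
Subsystem $p$ is
$$\dot r=-(1-q)r,\qquad \dot z=-(1-q)z+\sum_{s_n\in\mathcal T}q_n\,\bigl(a_p-\vartheta_n(z)\bigr).$$
Continuity in $\mathcal T$ follows as before. The quantity $|r|$ never increases. Since $q=0$ for $|z|\ge2K$, we have
$$|z(t)|\le\max\{e^{-t}|z(0)|,\,2K\}. \tag{9}$$
So the family is forward complete. Property (A) holds with $v\equiv1$, $r\equiv c_n$ and $z$ as in (7).

For (B), we claim that for each $M$ there is $T(M)$ such that $\|x_0\|\le M$ and $t\ge T(M)$ imply $|r(t)|\le\rho$, whatever the input. Outside the intervals $B_n$ with $s_n\in\mathcal T$ we have $\dot r=-r$. Finitely many of these intervals meet $[\rho,M]$, and each of them has $\bar\theta(\sigma)\notin I_n$. Since $r$ is monotone, it suffices to show that a bound on the time of entry into such an interval gives a bound on the time of exit.

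Suppose that $r\in B_n$ on $[t_1,t]$. Then $\int_{t_1}^t(1-q)\le\ln(5/3)<1$, and on this interval
$$a_\sigma-\vartheta_n(z)=\dot z+(1-q)\bigl(z+a_\sigma-\vartheta_n(z)\bigr).$$
By (9), $|z|\le Z:=M+2K$. Integration therefore gives
$$\operatorname{dist}(O_\sigma(t),tI_n)\le3Z+1+t_1 .$$
By (6), a bound on $t_1$ gives a bound on the exit time. This proves the claim, and we may take $T$ nondecreasing.

If $R_t\le1/2$, then $q=0$ almost everywhere on $[0,t]$, and $x(t)=e^{-t}x_0$. If $R_t>1/2$, the claim and (9) give (8) with $C=2(\rho+2K)$. ∎

### 7.3. Proof of Theorem 2

**Step 1: encoding the trees by integer points.** Take trees $\mathcal T_e$ as in (F2). Call a sequence $s$ of odd length *$e$-good* if its entries in odd positions form an element of $\mathcal T_e$. The set
$$\{(e,n_1,n_2,n_3)\in\mathbb N\times\mathbb Z^3:\ n_3\ge1,\ [n_1/n_3,\,n_2/n_3]=I_s\text{ for some $e$-good }s\}$$
is recursively enumerable. By (F3), it is the projection of the set of zeros in $\mathbb N\times\mathbb Z^\ell$ of an integer polynomial $P(e,\xi)$, for some $\ell\ge3$.

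Put $Z_e=\{n\in\mathbb Z^\ell:P(e,n)=0\}$. Each $n\in Z_e$ determines an $e$-good sequence $s(n)$, and every $e$-good sequence arises in this way.

One sequence may arise from infinitely many $n$. We separate these points by letting the size of $n$ select a subinterval. Put $\nu(\xi)=1+\|\xi\|^2$ and $I(n)=I_{s(n)^\frown\nu(n)}$. By (4),
$$I(n)=[A_0(n)/Q(n),\ A_1(n)/Q(n)],$$
where
$$Q=2\nu(2\nu+1)\xi_3,\qquad A_0=2\nu(2\nu\xi_1+\xi_2),\qquad A_1=(2\nu+1)\bigl((2\nu-1)\xi_1+\xi_2\bigr).$$
Note that $Q\ge6$ on $Z_e$. We claim that
$$e\notin A\iff\text{some }\theta\text{ lies in }I(n)\text{ for infinitely many }n\in Z_e. \tag{10}$$

Suppose that $(j_1,j_2,\dots)$ is a branch of $\mathcal T_e$. Choose $n^1,n^2,\ldots\in Z_e$ inductively with $s(n^1)=(j_1)$ and
$$s(n^{i+1})=s(n^i)^\frown\nu(n^i)^\frown j_{i+1}.$$
These points are distinct, and the intervals $I(n^i)$ are nested, so they have a common point.

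Conversely, each sequence $s(n)^\frown\nu(n)$ arises from only finitely many $n$, because $\nu$ has finite fibres on $\mathbb Z^\ell$. The right side of (10) therefore gives infinitely many such sequences, any two of which are comparable. The entries of their union in odd positions form a branch of $\mathcal T_e$. This proves (10).

**Step 2: the system.** The state consists of $\xi\in\mathbb R^\ell$, $\zeta_0,\dots,\zeta_\ell\in\mathbb C$ and $z\in\mathbb R$. The input consists of $v_0,\omega,\lambda_0,\lambda_1,\lambda_2\in\mathbb R$ and $u_1,\dots,u_\ell\in\mathbb C$. Define
$$\begin{aligned}
H={}&(v_0-1)^2+P(e,\xi)^2+\sum_{j=0}^\ell(|\zeta_j|^2-1)^2+\sum_{j=1}^\ell\bigl|\zeta_j-1-\nu(\xi)u_j(\zeta_0-1)\bigr|^2\\
&+\bigl(Q(\xi)(\omega-\lambda_0^2)-A_0(\xi)\bigr)^2+\bigl(Q(\xi)(\omega+\lambda_1^2)-A_1(\xi)\bigr)^2+(z^2+\lambda_2^2-L^2)^2 .
\end{aligned}$$
Subsystem $p$ is
$$\dot\xi=-H\xi,\qquad \dot\zeta_0=(\mathrm i-H)\zeta_0,\qquad \dot\zeta_j=(\mathrm i\xi_j-H)\zeta_j\ \ (j\ge1),\qquad \dot z=-Hz+a_pv_0-\omega .$$
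In real coordinates, the right side is an integer polynomial in $(e,x,v)$ that vanishes when $x=0$ and $v=0$. Moreover,
$$\tfrac{d}{dt}\|x\|\le-H\|x\|+2\|v\|, \tag{11}$$
so the system is forward complete.

**Step 3: if $e\notin A$, ISS fails for some admissible signal.** Take $\theta$ as in (10) and use the signal $\sigma^\theta$. For each $n\in Z_e$ with $\theta\in I(n)$, put
$$\xi\equiv n,\qquad\zeta_0=e^{\mathrm it},\qquad\zeta_j=e^{\mathrm in_jt},\qquad z=O_{\sigma^\theta}(t)-\theta t .$$
Choose the inputs $v_0=1$, $\omega=\theta$, and
$$\lambda_0^2=\theta-\frac{A_0(n)}{Q(n)},\quad\lambda_1^2=\frac{A_1(n)}{Q(n)}-\theta,\quad\lambda_2^2=L^2-z^2,\quad u_j=\frac{\zeta_j-1}{\nu(n)(\zeta_0-1)}.$$
The last expression extends continuously to all $t$, and $|u_j|\le|n_j|/\nu(n)\le1$. With these choices $H\equiv0$, so we have a solution. Its input satisfies $\|v\|^2\le4+L^2+\ell$, and its state satisfies $\|x(t)\|\ge\|n\|$ for all $t$. Since $\|n\|$ is unbounded, the system is not ISS under $\sigma^\theta$.

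**Step 4: if $e\in A$, the system is ISS under every signal $\sigma$.** We apply Lemma 1. If $\|v\|\le R\le1/2$, then $H\ge1/4$, and (11) gives $\|x(t)\|\le e^{-t/4}\|x_0\|+8R$. Hence $g_\sigma(R)\le17R$ for $R\le1/2$. It remains to show that $g_\sigma(R)$ is finite for every $R$.

Put $w=(\zeta_0,\dots,\zeta_\ell,z)$ and $W=(2\ell+3+L^2)^{1/2}$. If $\|w\|\ge W$, then some $|\zeta_j|^2\ge2$ or $z^2\ge L^2+1$, so $H\ge1$. Inequality (11) also holds with $w$ in place of $x$. Hence inputs bounded by $R$ give
$$\|w(t)\|\le e^{-t}\|w(0)\|+W+2R .$$
The norm of $\xi$ never increases, so $\Gamma_\sigma(R,R,0)<\infty$.

By (10), there is $\rho\ge1$ that exceeds $\|n\|$ for every $n\in Z_e$ with $\bar\theta(\sigma)\in I(n)$. It now suffices to prove the following claim, which gives $\inf_T\Gamma_\sigma(M,R,T)\le\rho+W+2R$ for all $M$.

*Claim. For all $M,R>0$ there is $T$ such that $\|x_0\|<M$ and $R_T<R$ imply $\|\xi(T)\|\le\rho$.*

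Suppose not. Then there are solutions $x^q$ on $[0,q]$, $q=1,2,\dots$, with $\|x^q(0)\|<M$, inputs bounded by $R$, and $\|\xi^q(q)\|>\rho$. Along each of them,
$$\int_0^qH\,dt\le C:=\ln(M/\rho). \tag{12}$$
These solutions are uniformly bounded and equi-Lipschitz. A subsequence converges locally uniformly to a bounded Lipschitz function $x$ on $[0,\infty)$. By (12), its component $\xi$ has total variation at most $MC$. So $\xi(t)$ tends to some $n\in\mathbb R^\ell$, and $\|n\|\ge\rho$.

*The limit $n$ belongs to $Z_e$.* The function $H_R(x)=\min_{\|v\|\le R}H(x,v)$ is locally Lipschitz. By (12), $t\mapsto H_R(x(t))$ is integrable. It is also Lipschitz, so it tends to $0$. Therefore $P(e,n)=0$, each $|\zeta_j(t)|$ tends to $1$, and
$$|\zeta_j(t)-1|\le\nu(\xi(t))\,R\,|\zeta_0(t)-1|+o(1),\qquad j\ge1. \tag{13}$$

By (12) and the equations, $\zeta_0(t)$ is a positive multiple of $e^{\mathrm it}\zeta_0(0)$. Similarly, $\zeta_j(t)$ is a positive multiple of $\zeta_j(0)\exp(\mathrm i\int_0^t\xi_j)$. Choose $t_0$ with $\zeta_0(t_0)>0$. Along the times $t_0,\ t_0+2\pi,\ t_0+4\pi,\dots$ we have $\zeta_0\to1$, and then $\zeta_j\to1$ by (13). Between consecutive times, the increment of the argument of $\zeta_j$ tends to $2\pi n_j$. Hence $n_j\in\mathbb Z$, and $n\in Z_e$.

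*The frequency $\bar\theta(\sigma)$ belongs to $I(n)$.* Let $\varepsilon>0$. Choose $t_1$ such that, for all times after $t_1$, we have $Q(\xi)>1$ and the ratios $A_0(\xi)/Q(\xi)$ and $A_1(\xi)/Q(\xi)$ differ from the endpoints of $I(n)$ by less than $\varepsilon$. Fix $t>t_1$. For large $q$ in the subsequence, the same holds for $\xi^q$ on $[t_1,t]$.

Along such a solution, the definition of $H$ gives
$$\operatorname{dist}(\omega,I(n))\le\varepsilon+\sqrt H,\qquad|v_0-1|\le\sqrt H .$$
We also have $a_\sigma-\omega=\dot z+Hz-a_\sigma(v_0-1)$ and $|z|\le Z:=M+W+2R$. Integrating over $[t_1,t]$, and using (12) and the Cauchy–Schwarz inequality, we obtain
$$\operatorname{dist}(O_\sigma(t),tI(n))\le t_1+(2+C)Z+\varepsilon t+2\sqrt{Ct}.$$
Divide by $t$, let $t\to\infty$, and then let $\varepsilon\to0$. This gives $\bar\theta(\sigma)\in I(n)$.

Since $\|n\|\ge\rho$, this contradicts the choice of $\rho$. The claim and the theorem follow. ∎

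### 7.4. Proof of Proposition 1

By Lemma 3(ii), we may assume that $\mathcal G$ is strongly connected. Let $\chi$ be a common gain, and let $\beta_\sigma$ be the corresponding functions in (2). Take $\kappa$ as in (3), and write $\Gamma=\Gamma_{\mathcal S_{\mathcal R}}$.

**Step 1: $\Gamma(R,R,0)\to0$ as $R\to0$.** Fix $\varepsilon>0$. The sets
$$\{\sigma:\Gamma_\sigma(1/j,1/j,0)\le\varepsilon\},\qquad j\ge1,$$
cover $\mathcal S_{\mathcal R}$, and they are closed by Lemma 2. By Baire's theorem, for some $j$ the corresponding set contains all admissible signals that begin with a certain finite sequence of subsystems and dwell times. For each $p$, extend that sequence to a finite one that may be followed by $p$.

With zero input, the flow along each extended sequence fixes $0$ and is a homeomorphism between neighbourhoods of $0$. So there is $\eta\in(0,1/j)$ such that every state of norm less than $\eta$ is reached along each of these sequences, with initial state and output of norm less than $1/j$. Prefixing this motion to an arbitrary solution gives $\Gamma(\eta,\eta,0)\le\varepsilon$.

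**Step 2: a uniform return time.** We claim that for all $M,R>0$ there is $n$ with the following property. If a solution exists on $[0,\tau_n]$, with $\|x_0\|\le M$ and $R_{\tau_n}\le R$, then $\|x(\tau_i)\|<\chi(3R)$ for some $1\le i\le n$.

Otherwise there is a counterexample $(\sigma^n,x^n,v^n)$ for every $n$. Pass to a subsequence with $\sigma^n\to\sigma$. Let $\tau_i^n$ and $\tau_i$ be the respective switching instants, and fix $i\ge1$ with $\beta_\sigma(M,\tau_i)\le\chi(2R)$. By (3), the solutions $x^n$ are uniformly bounded and equi-Lipschitz on $[0,\tau^n_{i+1}]$.

Let $\tilde x^n$ be the solution under $\sigma$ with the same initial state and input as $x^n$. As in the proof of Lemma 2, $\tilde x^n-x^n\to0$ uniformly on $[0,\tau_i]$, and for large $n$ the output of $\tilde x^n$ there has norm at most $2R$. Estimate (2) for $\sigma$ gives $\|\tilde x^n(\tau_i)\|\le\chi(2R)$. Hence $\|x^n(\tau_i^n)\|<\chi(3R)$ for large $n$, a contradiction.

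**Step 3: conclusion.** Let $M\ge\max\{R,\chi(3R)\}$. While $R_t\le R$, a solution that starts in the closed ball of radius $M$ returns to it at least once every $n$ switches. By (3), $\Gamma(M,R,0)\le\kappa^n(M)<\infty$.

Restarting at the instant given by Step 2 also shows that $\inf_T\Gamma(M,R,T)\le\Gamma(\chi(3R),R,0)$. Hence
$$g(R)\le2\Gamma(R',R',0),\qquad R'=\max\{R,\chi(3R)\}.$$
So $g$ is finite, and it tends to $0$ as $R\to0$ by Step 1. Lemma 1 applies. ∎

### 7.5. Proof of Proposition 2

In case (i), the only admissible signals that stay in one component are among the $\sigma_p$. Lemma 3(ii) gives the result.

For (ii), we adapt the cycle argument of small-gain theory [21]. Let $\beta$ and $\chi$ serve for the finitely many test signals. Take $\kappa\ge\chi$ as in (3), and fix $R>0$.

The function $\bar f_p(\xi)=\max_{\|\eta\|\le R}f_p(\xi,\eta)$ is locally Lipschitz, and $\bar f_p(0)\ge0$. By measurable selection, its trajectories are solutions of subsystem $p$ with inputs bounded by $R$. By scalar comparison, they dominate all such solutions.

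For $D\le\Delta_p$, the time-$D$ map $\phi_p^D$ of $\bar f_p$ is therefore a continuous increasing map of $[0,\infty)$ into itself, with $\phi_p^D(s)\le\kappa(\max\{s,R\})$. Trajectories of a scalar autonomous equation are monotone in time. So the maximum of $\phi^D_p(s)$ over $D\in[\delta_p,\Delta_p]$ is attained at an endpoint.

For a walk $W$ with dwell times in $\{\delta_p,\Delta_p\}$, let $\Phi_W$ be the corresponding composition of these maps. Let $C$ be such a walk that is a cycle. If $\Phi_C(s)\ge s$, then all iterates of $s$ are at least $s$, and ISS under the periodic signal forces $s\le\chi(R)$. By monotonicity,
$$\Phi_C(s)\le\max\{s,\chi(R)\}\qquad\text{for all }s\ge0.$$

It follows that every such walk satisfies
$$\Phi_W(s)\le\kappa^N(\max\{s,\kappa(R)\}). \tag{14}$$
This is clear if no vertex is repeated. Otherwise write $W=W_1CW_2$ with $C$ a cycle. Then
$$\Phi_W(s)\le\max\{\Phi_{W_1W_2}(s),\ \Phi_{W_2}(\chi(R))\},$$
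and induction on the length applies.

Given $M>0$, define $s^0_q=M$ for all $q\in\mathcal P$, and
$$s_q^{n+1}=\max\{\phi_p^D(s_p^n):\ (p,q)\in E(\mathcal P),\ D\in\{\delta_p,\Delta_p\}\},$$
with $\max\emptyset=0$. Every solution under an admissible signal, with $x_0\le M$ and inputs bounded by $R$, satisfies $x(\tau_n)\le s^n_{\sigma(\tau_n)}$. By (14), $s_q^n\le\kappa^N(\max\{M,\kappa(R)\})$.

Put $s_q^*=\limsup_ns_q^n$. If $q$ has no predecessor, then $s^*_q=0$. Otherwise $s_q^*=\phi_p^D(s_p^*)$ for some predecessor $p$ and some $D\in\{\delta_p,\Delta_p\}$. Follow these choices backwards from $q$. We either reach a vertex where $s^*=0$, or close a cycle whose map fixes a value of $s^*$. That value is at most $\chi(R)$. In both cases (14) gives $s_q^*\le\kappa^{N+1}(R)$.

The same bounds hold for $-x$. Applying (3) between switching instants gives $g_{\mathcal S_{\mathcal R}}(R)\le2\kappa^{N+2}(R)$, and Lemma 1 completes the proof. ∎

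## References

1. A. Kundu, Stabilizing switched nonlinear systems under restricted but arbitrary switching signals, arXiv:2404.02596, 2024.
2. A. Kundu, On stability and state-norm estimation of switched systems under restricted switching, arXiv:2306.10564, 2023.
3. M. A. Müller and D. Liberzon, Input/output-to-state stability and state-norm estimators for switched nonlinear systems, *Automatica* 48 (2012).
4. M. Krichman, E. D. Sontag and Y. Wang, Input-output-to-state stability, *SIAM J. Control Optim.* 39 (2001).
5. J. L. Mancilla-Aguilar and R. A. García, On converse Lyapunov theorems for ISS and iISS switched nonlinear systems, *Systems Control Lett.* 42 (2001).
6. J. L. Mancilla-Aguilar, R. García, E. Sontag and Y. Wang, Uniform stability properties of switched systems with switchings governed by digraphs, *Nonlinear Anal.* 63 (2005).
7. M. Della Rossa, Converse Lyapunov results for switched systems with lower and upper bounds on switching intervals, arXiv:2401.07706, 2024.
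8. M. Della Rossa and A. Tanwani, Converse Lyapunov results for stability of switched systems with average dwell-time, arXiv:2405.03560, 2024.
9. E. D. Sontag and Y. Wang, New characterizations of input-to-state stability, *IEEE Trans. Automat. Control* 41 (1996).
10. D. Angeli, B. Ingalls, E. D. Sontag and Y. Wang, Uniform global asymptotic stability of differential inclusions, *J. Dyn. Control Syst.* 10 (2004).
11. D. Liberzon, Commutation relations and stability of switched systems: a personal history, arXiv:2304.11155, 2023.
12. I. Karafyllis and J. Tsinias, Nonuniform in time input-to-state stability and the small-gain theorem, *IEEE Trans. Automat. Control* 49 (2004).
13. Y. Lin, Y. Wang and D. Cheng, On nonuniform and semi-uniform input-to-state stability for time varying systems, *Proc. 16th IFAC World Congress*, 2005.
14. M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.
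15. I. O. Shevchenko, J. Liu and X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434.
16. I. O. Shevchenko, J. Liu and X. Liu, Uniform stability of continuous-time switched linear systems is undecidable, arXiv:2612.44214.
17. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
18. H. Rogers, *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, 1967.
19. Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.
20. M. Foreman, D. J. Rudolph and B. Weiss, The conjugacy problem in ergodic theory, *Ann. of Math.* 173 (2011).
21. S. Dashkovskiy, B. S. Rüffer and F. R. Wirth, An ISS small gain theorem for general networks, *Math. Control Signals Systems* 19 (2007).
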